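# Topological consistency of the Bayesian level set method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level set priors are used in inverse problems because they leave the number and the shape of the inclusions unspecified. We prove that the posterior distribution learns them. The prior is a fixed Gaussian field of Matérn type, thresholded exactly at zero, with no rescaling and no penalty on the number of components. For a class of nonlinear problems that includes quantitative photoacoustic tomography, a posterior draw is isotopic to a smooth true inclusion with probability tending to one as the noise vanishes. The Cameron–Martin space of the prior is $H^\delta$, and we require $\delta>3$ in the plane and $\delta>(d-1)^2+1/2$ in dimension $d\ge3$. The second threshold is sharp for the priors and domains considered: below it, the posterior can converge to the wrong number of inclusions. The proof rests on a monotonicity property of the noise-averaged posterior and on an oracle inequality that holds for every measurable inclusion.

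## 1. Introduction

Often the first thing one wants to know about a medium is how many inclusions it contains, and whether they have holes. Level set methods [19] allow this to be unknown by writing the inclusions as $\{\theta\ge0\}$. Iglesias, Lu and Stuart [11] made the method Bayesian by taking $\theta$ to be a Gaussian random field. The resulting posterior is well-posed in many settings [6, 7, 11, 21], and it has been used to find inclusions before their boundaries are estimated separately [2].

The behaviour of this posterior at a fixed ground truth was studied by Afkham, Knudsen, Rasmussen and Tarvainen [1]. Building on [17], they proved convergence in $L^2$ when the Heaviside function is smoothed and the Gaussian field is rescaled with the noise level. They also identified the advantage of the level set prior over star-shaped priors: the number of inclusions need not be known. Their theory does not say whether that number is recovered. Neither does the related work. Li and Ghosal [14] obtain nearly optimal rates for a star-shaped set, whose topology is given. The rates of [12, 15] are for the volume of the symmetric difference, and the adaptive theory of [10] concerns continuous coefficients.

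No contraction rate in volume can settle the question. At noise level $n^{-1/2}$, an extra inclusion of volume $o(1/n)$ changes the law of the data by $o(1)$ in total variation, so no test detects it; compare [5]. Frequentist estimators of topology therefore discard features below a chosen scale [4]. A level set posterior has no such filter. Doob's theorem [8] applies to almost every draw from the prior, but says nothing about a given inclusion. Moreover, in mixture models a consistent posterior can be inconsistent for the number of components [16].

We prove three results.

- **Topological consistency (Theorem 4.1).** Suppose that the forward map is Lipschitz stable and local to leading order, and that the truth has a regular level set function in the Cameron–Martin space $H^\delta$. If $\delta>\max\{3,(d-1)^2+1/2\}$, the posterior probability of a wrong isotopy class tends to zero at a polynomial rate. This applies to the photoacoustic problem of [1] with two phases, for $d=2,3$ and every Matérn smoothness allowed in [1, Theorem 4.6].
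- **A sharp threshold (Theorem 5.1).** Let $d\ge3$ and $2+d/2<\delta<(d-1)^2+1/2$. There are priors with Cameron–Martin space $H^\delta$ whose posterior draws have exactly one inclusion too many, with probability tending to one.
- **An oracle inequality (Theorem 3.1).** For every measurable inclusion and every $\delta>d/2$, the prior mass near the truth bounds the posterior error, without logarithmic loss. In particular, the method is minimax optimal over sets of bounded perimeter.

The main idea is to average the posterior over the noise. The average has a density with respect to the prior that essentially increases when the misclassified set shrinks. Adding a multiple of the true level set function to $\theta$ shrinks that set. A spurious feature is then either large enough to be penalized by the data, or so small that a very short translation removes it.

The change of measure behind this argument is the planting identity of statistical physics [23]. The use of translations to exclude tangencies of Gaussian paths goes back to Ylvisaker [22]. The contraction proof uses standard tests [8], the Gaussian sieves of [20], and adaptive dyadic partitions in the spirit of [3, 13]. Its new ingredient is Lemma 3.4.

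Section 2 describes the model, and Section 3 proves the oracle inequality. Section 4 proves topological consistency, and Section 5 shows that the threshold is sharp. Section 6 treats photoacoustic tomography, and Section 7 concludes.

We write $|A|$ for Lebesgue measure and $\#$ for cardinality. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2. The Bayesian level set method

Let $d\ge2$, let $\mathcal X=[0,1]^d$, and let $D\subset(0,1)^d$ be a Lipschitz domain. Fix distinct $\kappa_1,\kappa_2>0$ and put $\gamma_A=\kappa_1+(\kappa_2-\kappa_1)1_A$ for measurable $A\subset D$. We observe
$$Y=\mathcal G(\gamma_{A_0})+n^{-1/2}\xi ,$$
where $\mathcal G$ takes values in a separable Hilbert space $\mathcal Y$ and $\xi$ is white noise on $\mathcal Y$. The inclusion is modelled as $A(\theta)=\{x\in D:\theta(x)\ge0\}$ with $\theta\sim\Pi$.

**Condition 1 (Prior).** $\Pi$ is a centred Gaussian measure on $C(\mathcal X)$. Its Cameron–Martin space $\mathcal H$ is $H^\delta(\mathcal X)$ with an equivalent norm, and $\alpha:=\delta-d/2>0$.

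This holds for a Matérn field of smoothness $\alpha$, with any variance and length scale. If $\alpha>2$, the samples are $C^2$, and Fernique's theorem gives $\Pi(\|\theta\|_{C^2}>t)\le Ce^{-ct^2}$.

**Condition 2 (Stability).** There is $L\ge1$ such that, for all measurable $A,A'\subset D$,
$$L^{-1}|A\triangle A'|\le\|\mathcal G(\gamma_A)-\mathcal G(\gamma_{A'})\|^2\le L|A\triangle A'| .$$

Let $s=1$ on $A_0$ and $s=-1$ on $D\setminus A_0$. For $E\subset D$ and $y\in\mathcal Y$, define
$$G(E)=\mathcal G(\gamma_{A_0\triangle E})-\mathcal G(\gamma_{A_0}),\qquad \ell(y)=\exp\Big(\sqrt n\langle\xi,y\rangle-\frac n2\|y\|^2\Big).$$
The misclassified set is $E(\theta)=A(\theta)\triangle A_0$, and the likelihood ratio is $\ell_\theta=\ell(G(E(\theta)))$. The posterior is
$$\Pi(\mathcal B|Y)=\frac1Z\int_{\mathcal B}\ell_\theta\,\Pi(d\theta),\qquad Z=\int\ell_\theta\,\Pi(d\theta).$$
We measure the prior mass near the truth by
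$$\varphi(\epsilon)=-\log\Pi(|E(\theta)|\le\epsilon).$$

**Lemma 2.1.** *Assume Condition 2. Let $N\ge1$ satisfy $\varphi(N/n)\le N$, and put $b=1+L/2+\sqrt{2L}$. Then $\mathbb P(Z<e^{-bN})\le e^{-N}$, and every event $\mathcal B$ satisfies*
$$\mathbb E\,\Pi(\mathcal B|Y)\le e^{-N}+e^{bN}\Pi(\mathcal B).$$

*Proof.* Jensen's inequality on $\{|E(\theta)|\le N/n\}$ gives $\log Z\ge-N-LN/2+\zeta$, where $\zeta$ is centred Gaussian with variance at most $LN$. This proves the first claim. The second follows from $\mathbb E\ell_\theta=1$. ∎

We use four standard facts about closed symmetric convex sets $V,V'\subset C(\mathcal X)$; see [9, Chapter 2] and [18].

- Anderson's inequality: $\Pi(f+V)\le\Pi(V)$.
- The Cameron–Martin bound: $\Pi(f+V)\ge e^{-\|f\|_{\mathcal H}^2/2}\Pi(V)$ for $f\in\mathcal H$.
- Borell's inequality: if $\Pi(V)\ge e^{-t}$, then $\Pi(V+\sqrt{8t}\,\mathcal H_1)\ge1-e^{-t}$, where $\mathcal H_1$ is the unit ball of $\mathcal H$.
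- The Gaussian correlation inequality: $\Pi(V\cap V')\ge\Pi(V)\Pi(V')$.

Finally, call $f\in C^1(\mathcal X)$ *regular* if it has no zero on $\partial D$ and $\nabla f\ne0$ at its zeros in $D$. Call $A_0$ *admissible* if $A_0=A(\theta_0)$ for a regular $\theta_0\in\mathcal H$. In that case $\Gamma=\{x\in D:\theta_0(x)=0\}$ is a compact $C^1$ hypersurface, and $|\{x\in D:|\theta_0(x)|\le t\}|\le Ct$. Every finite union of disjoint compact smooth bodies in $D$ is admissible, whatever its topology.

## 3. Posterior contraction for arbitrary inclusions

**Theorem 3.1.** *Assume Conditions 1 and 2. There are constants $M,C$, depending only on $\Pi$ and $L$, such that the following holds for every measurable $A_0\subset D$. If $N\ge1$ and $\varphi(N/n)\le N$, then*
$$\mathbb E\,\Pi\big(|E(\theta)|>MN/n\,\big|\,Y\big)\le4e^{-N}.\tag{1}$$
*Consequently,*
$$\mathbb E\int|A(\theta)\triangle A_0|\,\Pi(d\theta|Y)\le C\inf_{\epsilon>0}\Big(\epsilon+\frac{1+\varphi(\epsilon)}n\Big).\tag{2}$$

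By Jensen's inequality, (2) also bounds the squared $L^2$ risk of the posterior mean of $\gamma$, up to the factor $(\kappa_2-\kappa_1)^2$.

The map $\theta\mapsto A(\theta)$ is not uniformly continuous on Sobolev balls [1, Example 1], so entropy bounds for $\theta$ do not transfer to sets. We use the following substitute, proved in Section 3.2.

**Proposition 3.2.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. For all $A_0$, $\epsilon>0$ and $N\ge1$, the event $\{|E(\theta)|\le\epsilon\}$ splits into a set of prior probability at most $e^{-N}$ and at most $e^{C_\eta N}$ other pieces. Any $\theta,\theta'$ in the same piece satisfy $|A(\theta)\triangle A(\theta')|\le\eta\epsilon$.*

*Proof of Theorem 3.1.* For $k\ge1$ put $\epsilon_k=2^kMN/n$ and $N_k=(b+1)N+k$. Split the shell $\{\epsilon_k/2<|E(\theta)|\le\epsilon_k\}$ by Proposition 3.2, with parameters $\eta=1/(32L^2)$, $\epsilon_k$ and $N_k$. The exceptional sets have total prior mass at most $e^{-(b+1)N}$.

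Choose $\theta_1$ in a nonempty piece and put $y=G(E(\theta_1))$. Then $\|y\|^2\ge\epsilon_k/(2L)$, and $\|G(E(\theta))-y\|\le\|y\|/4$ throughout the piece. For $\theta$ in the piece, the event $\Omega=\{\langle\xi,y\rangle\le\sqrt n\|y\|^2/2\}$ therefore satisfies
$$\max\{\mathbb P(\Omega^c),\ \mathbb E[1_\Omega\ell_\theta]\}\le e^{-n\|y\|^2/32}\le e^{-2^kMN/(64L)}.$$
Intersect all these events with $\{Z\ge e^{-bN}\}$. The left side of (1) is then at most
$$e^{-N}+\sum_{k\ge1}e^{C_\eta N_k-2^kMN/(64L)}+e^{bN}\big(e^{-(b+1)N}+e^{-MN/(32L)}\big).$$
This proves (1) for large $M$. Since (1) applies to every $N\ge1+n\epsilon+\varphi(\epsilon)$, integration in $N$ gives (2). ∎

### 3.1. Small ball estimates

A dyadic cube $Q\subset[0,1)^d$ of level $j$ has side $h_Q=2^{-j}$ and lower corner $x_Q$. Its open concentric double is $2Q$. A *tree* is a finite family of dyadic cubes that is closed under taking parents. There are at most $e^{Cm}$ trees with at most $m$ cubes, since a tree is encoded by listing which children of each member belong to it.

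Fix a smooth function $0\le\psi\le1$ that equals one on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. For a cube $Q$ and a finite partition $\mathcal P$ of $[0,1)^d$ into dyadic cubes, put
$$\psi_Q(x)=h_Q^\alpha\,\psi\big((x-x_Q)/h_Q\big),\qquad\|f\|_{\mathcal P}=\max_{Q\in\mathcal P}h_Q^{-\alpha}\|f\|_{L^\infty(Q)}.$$

**Lemma 3.3.** *Under Condition 1:*

*(i) $\|\sum a_Q\psi_Q\|_{\mathcal H}^2\le C\sum a_Q^2$ for all finite sums;*

*(ii) $\Pi(\|\theta\|_{\mathcal P}\le\tau)\ge\exp(-C\tau^{-d/\alpha}\#\mathcal P)$ for all $\mathcal P$ and $0<\tau\le1$.*

The proof is in the Appendix.

### 3.2. Metric entropy

Given $\tau,v>0$, call a dyadic cube *ambiguous* if
$$|\{x\in Q\cap D:|\theta(x)|\le\tau h_Q^\alpha\}|\ge v.$$
The ambiguous cubes form a tree $T(\theta)$. The next lemma shows that a field with many ambiguous cubes is unlikely to agree closely with any fixed set.

**Lemma 3.4.** *For each $\eta>0$ there are $\tau\in(0,1)$ and $C_\eta\ge1$ such that, for all $A_0$, $v>0$ and $N\ge1$,*
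$$\Pi\big(\#T(\theta)>\eta|E(\theta)|/v+C_\eta N\big)\le e^{-N}.$$
*The constants depend on the prior only through $d$, $\alpha$ and the constant in Lemma 3.3(i).*

*Proof.* Multiplying $\theta$ by a constant only changes $\tau$, so we may assume that the constant in Lemma 3.3(i) is one. Let $g_Q$ be independent standard normal variables, indexed by the finitely many cubes with $|Q|\ge v$. The covariance of $\theta$ dominates that of $\sum g_Q\psi_Q$. We may therefore write
$$\theta=\tilde\theta+\sum g_Q\psi_Q,$$
where $\tilde\theta$ is a continuous Gaussian field independent of the $g_Q$.

*Step 1: large coefficients.* Consider the event that some tree of size $m$ has $|g_Q|>R$ on more than half of its cubes. Its probability is at most $e^{Cm}2^m\mathbb P(|g_Q|>R)^{m/2}$. Fix $R\ge1$ so that this is at most $e^{-3m}$, and sum over $m\ge N$. Outside an event of probability $e^{-N}/2$,
$$\#T(\theta)\le N+2\,\#\{Q\in T(\theta):|g_Q|\le R\}.\tag{3}$$

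*Step 2: revealing the field from coarse to fine.* Let $\tau\le1/8$, and let $k$ be the least positive integer with $2R\sum_{l\ge1}2^{-lk\alpha}\le\tau$. Thus $k=O(\log(1/\tau))$. Divide the cubes into $2^dk$ classes according to their level modulo $k$ and the parity of $x_Q/h_Q$. Within a class, bumps of the same level have disjoint supports.

Fix a class, and call its cubes with $|g_Q|\le2R$ *free*. Condition on $\tilde\theta$, on the set of free cubes, and on all other coefficients. The free coefficients are then independent normal variables truncated to $[-2R,2R]$. Their density is symmetric and at most one.

For integers $j$ in the chosen residue class, put
$$\theta^{(j)}=\theta-\sum_{Q\text{ free, level}>j}g_Q\psi_Q,\qquad t_j=2R\sum_{l\ge1}2^{-(j+lk)\alpha},\qquad F_j=\{x\in D:s\theta^{(j)}<-t_j\}.$$
We have $|\theta-\theta^{(j)}|\le t_j\le\tau2^{-j\alpha}$ and $|\theta^{(j)}-\theta^{(j-k)}|\le t_{j-k}-t_j$. Hence $F_{j-k}\subset F_j\subset E(\theta)$. For a free cube $Q$ of level $j$, let $I_Q=|Q\cap(F_j\setminus F_{j-k})|$. Then
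$$\sum_{Q\text{ free}}I_Q\le|E(\theta)|.\tag{4}$$

*Step 3: one cube.* Condition also on the coefficients of levels below $j$. On $Q$ we have $\theta^{(j)}=h_Q^\alpha(g_Q-z)$, where the function $z=-h_Q^{-\alpha}\theta^{(j-k)}$ is now fixed. Thus $I_Q=I(g_Q)$ depends on $g_Q$ alone.

Let $\nu$ be the image under $z$ of Lebesgue measure on $Q\cap D$. For $-2R\le u<u'\le2R$,
$$I(u)+I(u')\ge\nu\big((u+\tau,u'-\tau)\big).\tag{5}$$
Indeed, suppose that $z(x)$ lies in this interval. Then $|\theta^{(j-k)}(x)|\le2Rh_Q^\alpha\le t_{j-k}$, so $x\notin F_{j-k}$. If $s(x)=1$, then $x\in F_j$ when $g_Q=u$. If $s(x)=-1$, then $x\in F_j$ when $g_Q=u'$.

Let $W=\{u\in[-R,R]:\nu([u-2\tau,u+2\tau])\ge v\}$. If $Q$ is ambiguous and $|g_Q|\le R$, then $g_Q\in W$. Define
$$X_Q=1\{g_Q\in W,\ I_Q\le v/\sqrt\tau\},\qquad X_Q'=1\{I_Q\ge v/2\}.$$

Suppose that $u_1<\dots<u_l$ lie in $W\cap\{I\le v/\sqrt\tau\}$ and have gaps larger than $4\tau$. Applying (5) to $u_1,u_l$ gives $(l-2)v\le2v/\sqrt\tau$, so $l\le4/\sqrt\tau$. Taking a maximal such family, we obtain $\mathbb P(X_Q=1)\le32\sqrt\tau$.

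If $W$ is empty, then $X_Q=0$. Otherwise (5) gives $I(-u)+I(u)\ge v$ for all $u\in[3R/2,2R]$. By symmetry, $\mathbb P(X_Q'=1)\ge p$ for some $p=p(R)>0$.

Put $\omega=128\sqrt\tau/p$, and take $\tau$ so small that $\omega\le1$. In both cases,
$$\mathbb E\,e^{X_Q-\omega X_Q'}\le1+(e-1)\mathbb P(X_Q=1)-(1-e^{-\omega})\mathbb P(X_Q'=1)\le1.$$

*Step 4: summation.* Cubes of the same level are conditionally independent. Iterating over levels gives $\mathbb E\exp\sum(X_Q-\omega X'_Q)\le1$. By Markov's inequality, outside an event of probability $e^{-N}/2$, every class satisfies
$$\sum X_Q\le\omega\sum X_Q'+N+\log(2^{d+1}k).$$
By (4), $\sum X_Q'\le2|E(\theta)|/v$, and at most $\sqrt\tau|E(\theta)|/v$ cubes in a class have $I_Q>v/\sqrt\tau$. Inserting these bounds in (3) yields
$$\#T(\theta)\le N+2^{d+1}k\Big((2\omega+\sqrt\tau)\frac{|E(\theta)|}v+N+\log(2^{d+1}k)\Big).$$
Since $k\sqrt\tau\to0$ as $\tau\to0$, the lemma follows. ∎

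*Proof of Proposition 3.2.* Apply Lemma 3.4 with $\eta'=2^{-d-1}\eta$ and $N+1$, and take
$$m=\lceil2C_{\eta'}(N+1)\rceil,\qquad v=2\eta'\epsilon/m.$$
Outside an event of probability $e^{-N-1}$, the bound $|E(\theta)|\le\epsilon$ implies $\#T(\theta)\le m$. The maximal cubes outside $T(\theta)$ then form a partition $\mathcal P$ with at most $2^dm$ members. None of them is ambiguous, so
$$\|\theta-\theta'\|_{\mathcal P}\le\tau\quad\Longrightarrow\quad|A(\theta)\triangle A(\theta')|\le2^dmv=\eta\epsilon.\tag{6}$$

Fix one of the $e^{Cm}$ possible partitions, and let $V=\{\|f\|_{\mathcal P}\le\tau/6\}$. By Lemma 3.3(ii), $\Pi(V)\ge e^{-t}$ for $t=C'm$ and any sufficiently large $C'=C'(\tau)$.

Each translate of $V$ by an element of $\sqrt{8t}\,\mathcal H_1$ has mass at least $e^{-5t}$. So there are at most $e^{5t}$ disjoint such translates, and $V+\sqrt{8t}\,\mathcal H_1$ is covered by at most $e^{5t}$ translates of $3V$. These have diameter $\tau$. By Borell's inequality, they miss prior mass at most $e^{-t}$.

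Choose $C'$ so that $e^{Cm-t}\le e^{-N-1}$. Sort the fields first by their partition and then by a translate containing them. By (6), this gives the required pieces. ∎

### 3.3. Contraction rates

Put
$$N_n=n^{(d-1)/(\delta+d-3/2)}.$$

**Corollary 3.5.** *Assume Conditions 1 and 2.*

*(i) If $A_0$ is admissible, then $\varphi(CN_n/n)\le CN_n$. The risk in (2) is $O(N_n/n)$.*

*(ii) Uniformly over sets $A_0\subset D$ of perimeter at most $P>0$, the risk in (2) is $O((\log n/n)^{1/d})$. This is the minimax rate over that class.*

The rate in (i) is the classical one for boundaries with $\delta-1/2$ derivatives [15]. In $L^2$ it is $n^{-(\delta-1/2)/(2\delta+2d-3)}$. For a Lipschitz stable problem, the formula in [1, Theorem 4.6] gives $n^{-\delta/(2\delta+3d)}$.

*Proof.* Call $Q$ *mixed* if $s$ takes both values on $2Q\cap D$, and let $m_j$ count the mixed cubes of level $j$. Fix $h=2^{-J}$. The mixed cubes of levels below $J$ form a tree. Let $\mathcal P$ be the partition into maximal cubes outside it, so that $\#\mathcal P\le1+2^d\sum_{j<J}m_j$.

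For each unmixed $Q\in\mathcal P$, let $s_Q$ be the value of $s$ on $2Q\cap D$, or zero if that set is empty. Put $f_0=2\sum s_Q\psi_Q$. Then $\|f_0\|^2_{\mathcal H}\le C\#\mathcal P$. Also $sf_0\ge0$ on $D$, and $sf_0\ge2h_Q^\alpha$ on $Q\cap D$ for unmixed $Q\in\mathcal P$. Hence, for any $f\in\mathcal H$ with $sf\ge0$ on $D$,
$$\|\theta-f_0-f\|_{\mathcal P}\le1\ \Longrightarrow\ E(\theta)\subset\{x\text{ in a mixed cube of level }J:\ |f(x)|\le h^\alpha\}.\tag{7}$$
By Lemma 3.3, the event on the left has probability at least $\exp(-C\#\mathcal P-\|f\|_{\mathcal H}^2)$.

(i) Here $m_j\le C2^{j(d-1)}$. Taking $f=h^{-(d-1)/2}\theta_0$ gives $\varphi(Ch^{\delta-1/2})\le Ch^{1-d}$. Choose $h^{1-d}\asymp N_n$.

(ii) Let $A_J$ be the union of the level $J$ cubes that are more than half filled by $A_0$. Apply the relative isoperimetric inequality to single cubes and to adjacent pairs. It gives $|A_0\triangle A_J|\le Ch$, and shows that at most $Ch^{1-d}$ faces separate cubes in $A_J$ from cubes outside it.

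The set $A_J\cap D$ therefore has $m_j\le Ch^{1-d}$ for all $j\le J$. Applying (7) to it with $f=0$ gives $\varphi(Ch)\le Ch^{1-d}\log(1/h)$. Choose $h\asymp(\log n/n)^{1/d}$.

For the lower bound, consider unions of $k=\lfloor Ph^{1-d}/(2d)\rfloor$ level $J$ cubes in $D$. The sparse Varshamov–Gilbert bound gives $\exp(ck\log(1/h))$ such unions at mutual distance at least $kh^d/2$. Their pairwise Kullback–Leibler divergences are at most $Lnkh^d$. Fano's inequality [9, Section 6.3], with $h^d$ a small multiple of $\log n/n$, gives a lower bound of order $h$. ∎

## 4. Topological consistency

Call $A$ and $A_0$ *isotopic* if a continuous path of $C^1$ diffeomorphisms of $D$, each equal to the identity near $\partial D$, joins the identity to a map taking $A$ onto $A_0$. Isotopic sets have the same numbers of components, holes and handles, nested and knotted in the same way.

We need disjoint errors to have nearly orthogonal effects on the data.

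**Condition 3 (Locality).** There is a measure $\lambda$ on $D$, with density between $L^{-1}$ and $L$, such that
$$\big|\langle G(E),G(E')\rangle-\lambda(E\cap E')\big|\le L\max(|E|,|E'|)^{3/2}$$
for all measurable $E,E'\subset D$.

For direct observation of $\gamma$, this holds with zero error. Section 6 verifies it for photoacoustic tomography.

**Theorem 4.1.** *Assume Conditions 1, 2 and 3, let $A_0$ be admissible, and let*
$$\delta>\max\{3,\ (d-1)^2+1/2\}.\tag{8}$$
*Then, for large $n$,*
$$\mathbb E\,\Pi\big(A(\theta)\text{ is not isotopic to }A_0\,\big|\,Y\big)\le C\,N_n\Big(\frac{\log n}n\Big)^{1/d},$$
*and the right side tends to zero at a polynomial rate.*

Write $N=N_n$. Assumption (8) gives $\alpha>2$ and $N^3=o(n)$, and it makes $Nn^{-1/d}$ a negative power of $n$.

For a large constant $M$, put $B=M\sqrt N$ and
$$\mathcal E=\{|E(\theta)|\le MN/n\},\qquad\mathcal S=\{\theta\in\mathcal E:\ \|\theta\|_{C^2}\le B,\ |\langle\theta,\theta_0\rangle_{\mathcal H}|\le B\}.$$
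Here $\langle\theta,\theta_0\rangle_{\mathcal H}$ is the Paley–Wiener variable, whose prior law is $N(0,\|\theta_0\|^2_{\mathcal H})$. By Corollary 3.5(i), Theorem 3.1, Lemma 2.1 and Gaussian tail bounds, we can fix $M$ so that
$$\mathbb E\,\Pi(\mathcal S^c|Y)\le Ce^{-N}.\tag{9}$$
We take $n$ so large that $nL(MN/n)^{3/2}\le1$. The error in Condition 3 is then at most $1/n$ for sets of volume at most $MN/n$.

### 4.1. Monotonicity of the averaged posterior

Put $Z_{\mathcal E}=\int_{\mathcal E}\ell_\theta\,\Pi(d\theta)$ and $r(y)=\mathbb E[\ell(y)/Z_{\mathcal E}]$. We abbreviate $r(G(E(\theta)))$ to $r_\theta$. Then
$$\overline\Pi(d\theta)=1_{\mathcal E}(\theta)\,r_\theta\,\Pi(d\theta)$$
is a probability measure, and $\mathbb E\,\Pi(\mathcal B|Y)\le\overline\Pi(\mathcal B)$ for $\mathcal B\subset\mathcal E$.

Weighting the law of $\xi$ by $\ell(y)$ translates $\xi$ by $\sqrt n\,y$. Hence
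$$r(y)=\mathbb E\Big[\Big(\int_{\mathcal E}\ell_\theta\,e^{n\langle y,G(E(\theta))\rangle}\,\Pi(d\theta)\Big)^{-1}\Big].\tag{10}$$

For measurable $Q\subset D$, define $\Omega_Q=\{\langle\xi,G(Q)\rangle\le\sqrt n\,\lambda(Q)/4\}$. Conditions 2 and 3 give
$$\mathbb P(\Omega_Q^c)\le e^{-n|Q|/(32L^3)}.\tag{11}$$

**Lemma 4.2.** *Let $|E|\le MN/n$, $Q\subset E$ and $E'\subset E\setminus Q$. Then*
$$\mathbb E\big[1_{\Omega_Q}\,\ell(G(E))/Z_{\mathcal E}\big]\le e^{5-n\lambda(Q)/4}\,r(G(E')).$$
*In particular, $r(G(E))\le e^5r(G(E'))$ whenever $E'\subset E$.*

*Proof.* Let $y=G(E)-G(Q)$. On $\Omega_Q$, Condition 3 gives
$$\log\frac{\ell(G(E))}{\ell(y)}=\sqrt n\langle\xi,G(Q)\rangle-n\langle G(E),G(Q)\rangle+\frac n2\|G(Q)\|^2\le\frac32-\frac{n\lambda(Q)}4.$$
If $|F|\le MN/n$, then also
$$n\langle y,G(F)\rangle\ge n\lambda((E\setminus Q)\cap F)-2\ge n\langle G(E'),G(F)\rangle-3.$$
By (10), $r(y)\le e^3r(G(E'))$. The two bounds prove the first claim. For the second, take $Q=\emptyset$. ∎

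We apply the lemma along translations by $\theta_0$. Since $s\theta_0\ge0$,
$$E(\theta+t\theta_0)\subset E(\theta)\qquad(t\ge0).\tag{12}$$
In particular, these translations map $\mathcal E$ into itself. For $\mathcal B\subset\mathcal S$ and $t\ge0$, the Cameron–Martin formula gives
$$\overline\Pi(\mathcal B+t\theta_0)=\int_{\mathcal B}r_{\theta+t\theta_0}\,e^{-t\langle\theta,\theta_0\rangle_{\mathcal H}-t^2\|\theta_0\|_{\mathcal H}^2/2}\,\Pi(d\theta)\ge e^{-tB-Ct^2}\int_{\mathcal B}r_{\theta+t\theta_0}\,\Pi(d\theta).\tag{13}$$

### 4.2. The last change of topology

For $\theta\in C^2(\mathcal X)$, define
$$t_*(\theta)=\sup\{t\in\mathbb R:\ \theta+t\theta_0\text{ is not regular}\}.$$
The set is nonempty, since one can create a zero at any point of $\partial D$. We have $|\theta_0|+|\nabla\theta_0|\ge c$ on $\overline D$ and $|\theta_0|\ge c$ on $\partial D$, so its elements satisfy $|t|\le C\|\theta\|_{C^1}$. Failure of regularity is a closed condition in $C^1$. Thus the supremum is attained, and $t_*$ is upper semicontinuous. Clearly
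$$t_*(\theta+t\theta_0)=t_*(\theta)-t.\tag{14}$$

**Lemma 4.3.** *(i) If $t_*(\theta)<0$, then $A(\theta)$ is isotopic to $A_0$.*

*(ii) Suppose that $\|\theta\|_{C^2}\le B$ and $t=t_*(\theta)>0$. Then $t\le CB$, and there is a dyadic cube $Q$ of side at least $ct/B$ with*
$$Q\subset E(\theta)\setminus E(\theta+2t\theta_0).$$

*Proof.* (i) The functions $f_u=(1-u)\theta+u\theta_0$, $0\le u\le1$, are all regular. Their zeros in $D$ form a compact subset of $[0,1]\times D$, on which $\nabla f_u\ne0$. Multiply the vector field $-(\partial_uf_u)\nabla f_u/|\nabla f_u|^2$ by a cutoff that equals one near this set and is supported close to it. The result is a $C^1$ field with compact support in $D$. Near the zero set, $f_u$ is constant along its trajectories. The flow therefore preserves zeros and signs, and carries $A(\theta)$ onto $A_0$.

(ii) The bound $t\le CB$ was noted above. The function $f=\theta+t\theta_0$ thus satisfies $\|f\|_{C^2}\le CB$, and it fails to be regular at some $x\in\overline D$. Let $\varrho=c_0t/B$, with $c_0$ small.

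If $x\in\partial D$, then $f(x)=0$. Within distance $\varrho$ of $x$, we have $|f|\le CB\varrho$ and $|\theta_0|\ge c$. By the cone condition, this ball contains a dyadic cube $Q\subset D$ of side at least $c\varrho$.

If $x\in D$, then $f(x)=0$ and $\nabla f(x)=0$. Hence $|f|\le CB\varrho^2$ within distance $\varrho$ of $x$. This ball contains a dyadic cube $Q\subset D$ of side at least $c\varrho$ on which $|\theta_0|\ge c\varrho$. When $|\theta_0(x)|$ exceeds a small fixed constant, this follows from the cone condition. Otherwise $x$ is a fixed distance from $\partial D$ and $|\nabla\theta_0(x)|\ge c$. We then place $Q$ near the point at distance $\varrho/2$ from $x$ in the direction $\pm\nabla\theta_0(x)$ that increases $|\theta_0|$.

In both cases, $|f|<t|\theta_0|$ on $Q$ if $c_0$ is small enough. On $Q$, the function $\theta=f-t\theta_0$ then has the opposite sign to $\theta_0$, while $\theta+2t\theta_0=f+t\theta_0$ has the same sign. ∎

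### 4.3. Proof of Theorem 4.1

By (9) and Lemma 4.3(i), it suffices to bound the expected posterior mass of $\mathcal S\cap\{t_*\ge0\}$. Let $\mu_n$ be the least power of two above $(K\log n/n)^{1/d}$, where $K\ge1$ is a large constant.

*Features that the data can see.* For $2^{-j}>\mu_n$, let
$$\mathcal B_j=\{\theta\in\mathcal S:\ 2^{-j-1}B<t_*(\theta)\le2^{-j}B\},\qquad t_j=2^{1-j}B.$$
Only $O(\log n)$ of these sets are nonempty, and for them $t_j\le CB$. By Lemma 4.3(ii) and (12), there is a fixed $j_0$ such that each $\theta\in\mathcal B_j$ has a cube $Q$ of level $j+j_0$ with
$$Q\subset E(\theta),\qquad E(\theta+t_j\theta_0)\subset E(\theta)\setminus Q.$$

There are at most $Cn$ cubes of this level. Intersect the events $\Omega_Q$ over those contained in $D$. Then (11), Lemma 4.2 and (13) give
$$\begin{aligned}\mathbb E\,\Pi(\mathcal B_j|Y)&\le Cn\,e^{-cn2^{-jd}}+Ce^{-cn2^{-jd}}\int_{\mathcal B_j}r_{\theta+t_j\theta_0}\,\Pi(d\theta)\\&\le Cn\,e^{-cn2^{-jd}}+C\exp\big(-cn2^{-jd}+CN2^{-j}\big).\end{aligned}$$
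We have $n2^{-jd}\ge n^{1/d}2^{-j}$ and $N=o(n^{1/d})$, so the positive term in the last exponent is negligible. Also $n2^{-jd}\ge K\log n$. For large $K$, the sum over $j$ is therefore $O(1/n)$.

*Features that the data cannot see.* Let $\mathcal B=\{\theta\in\mathcal S:0\le t_*(\theta)\le\mu_nB\}$. Consider the translates
$$\mathcal B+2i\mu_nB\,\theta_0,\qquad i=0,1,\dots,\lfloor(\mu_nB^2)^{-1}\rfloor .$$
They are disjoint by (14). Each translation parameter is at most $2/B$. By (12), (13) and the second claim of Lemma 4.2, each translate has $\overline\Pi$-mass at least $c\,\overline\Pi(\mathcal B)$. Since $\overline\Pi$ is a probability measure,
$$\mathbb E\,\Pi(\mathcal B|Y)\le\overline\Pi(\mathcal B)\le C\mu_nB^2\le CN(\log n/n)^{1/d}.$$
This completes the proof. ∎

## 5. Sharpness of the threshold

**Theorem 5.1.** *Let $d\ge3$ and $2+d/2<\delta<(d-1)^2+1/2$. Let $D=(0,1)^d$, let $\kappa_2-\kappa_1=1$, and let $\mathcal G$ be the identity on $L^2(D)$. For every nonempty compact admissible $A_0\subset D$, there is a prior satisfying Condition 1 for which*
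$$\mathbb E\,\Pi\big(A(\theta)\text{ has exactly one more component than }A_0\,\big|\,Y\big)\to1.$$

The data force $\theta$ to become steep across the interface. We construct a prior that links this steepness to the value of $\theta$ at a corner of $D$. The first lemma quantifies the steepness.

**Lemma 5.2.** *In this setting there is $c_1>0$ such that, for small dyadic $h$ and all $\Lambda\ge1$,*
$$\Pi\big(\|\nabla\theta\|_\infty\le\Lambda,\ |E(\theta)|\le c_1h^\alpha/\Lambda\big)\le\exp(-c_1h^{1-d}).$$
*The constant depends on the prior only as in Lemma 3.4.*

*Proof.* Take $\tau$ from Lemma 3.4 with $\eta=1$. At least $ch^{1-d}$ cubes $Q$ of side $h$ meet $\Gamma$. For each of them, both $A_0$ and its complement fill a fixed fraction of $2Q$. On the event in question, $|E(\theta)|\le c_1h$. For small $c_1$, the same property therefore holds for $A(\theta)$ in at least half of these cubes.

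For such a cube, let $w$ be the volume of $2Q\cap\{|\theta|\le\tau h^\alpha\}$. Either $w\ge ch^d$, or the truncation of $\theta$ at $\pm\tau h^\alpha$ takes both extreme values on a fixed fraction of $2Q$. In the second case the $L^1$ Poincaré inequality gives $\tau h^{\alpha+d}\le Ch\Lambda w$.

In both cases $w\ge3^dv$, where $v=ch^{d-1+\alpha}/\Lambda$. So one of the $3^d$ cubes of side $h$ meeting $2Q$ is ambiguous, and $\#T(\theta)\ge ch^{1-d}$. For small $c_1$, this exceeds the bound in Lemma 3.4 with $N=c_1h^{1-d}$. ∎

*Proof of Theorem 5.1.* Let $U=[0,u]^d$ be a small cube disjoint from $A_0$. Modify $\theta_0$ near $U$ to obtain $\phi\in H^\delta$ that equals $\theta_0$ near $A_0$, is negative on $\mathcal X\setminus(A_0\cup\{0\})$, and equals $-(x_1+\dots+x_d)$ on $U$. Let $\chi\in C^\infty(\mathcal X)$ vanish outside $U$, with $\chi(0)=1$.

Let $\theta^\circ$ satisfy Condition 1, and let $g_1,g_2$ be standard normal, all independent. For a large constant $K$, define
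$$\theta''=\theta^\circ-\theta^\circ(0),\qquad\theta'=\theta''+g_2\chi,\qquad\theta=\theta'+g_1(K\phi+\chi).$$
Both $\theta'$ and $\theta$ satisfy Condition 1, and $\theta(0)=g_1+g_2$. We regard $(\theta'',g_1,g_2)$ as the parameter. The constants below are independent of $K$, and $n$ is large depending on $K$.

*Step 1: contraction uniformly in $K$.* Adding an independent Gaussian field decreases the Cameron–Martin norm. So Lemmas 3.3(i), 3.4 and 5.2 hold uniformly in $K$.

Since $\|K\phi+\chi\|_{\mathcal P}\le CK2^{\alpha\#\mathcal P}$, independence gives Lemma 3.3(ii) for $\theta$ with an extra factor $1/K$. In the proof of Proposition 3.2, this factor is absorbed in $e^{-t}$ once $N\ge\log K$. For such $N$, (1) holds uniformly in $K$.

Choose a dyadic $h$ with $nh^{\delta-1/2}/K\asymp h^{1-d}$, and put $N=h^{1-d}$. The upper bound on $\delta$ gives
$$Nn^{-1/d}\to\infty.\tag{15}$$
With $\mathcal P$ and $f_0$ as in (7), the event
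$$\sqrt N\le g_1\le\sqrt N+1,\qquad\|\theta'+g_1\chi-f_0\|_{\mathcal P}\le1$$
has probability at least $e^{-CN}$. On it, (7) with $f=Kg_1\phi$ gives $|E(\theta)|\le CN/n$. By (1) and Lemma 2.1, the posterior concentrates on
$$|E(\theta)|\le MN/n,\qquad\max\{\|\theta''\|_{C^1},|g_1|,|g_2|\}\le M\sqrt N.\tag{16}$$

*Step 2: the coefficient $g_1$ is large.* Apply Lemma 5.2 at scale $c_2h$, where $c_2$ is a small power of two, with
$$\Lambda=c_1(c_2h)^\alpha n/(MN)\asymp K\sqrt N.$$
By Lemma 2.1 and (16), the posterior concentrates on $\|\nabla\theta\|_\infty>\Lambda$. But (16) gives $\|\nabla\theta\|_\infty\le CK|g_1|+C\sqrt N$. For large $K$, it follows that $|g_1|\ge c\sqrt N$. This bound and the second part of (16) imply
$$\|\theta/(Kg_1)-\phi\|_{C^1}\le C/K.\tag{17}$$
A negative $g_1$ would then misclassify a set of fixed positive volume. Hence the posterior concentrates on $g_1\ge c\sqrt N$.

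Fix $K$ so large that (17) and $g_1\ge c\sqrt N$ have three consequences. First, $\partial_i\theta\le-\sqrt N$ on $U$ for every $i$. Second, $\theta<0$ on the faces $U\cap\{x_i=u\}$. Third, $A(\theta)\setminus U$ has as many components as $A_0$, by the $C^1$ stability of a regular zero set.

If $\theta(0)\le0$, then $A(\theta)\cap U$ is empty. If $\theta(0)>0$, then monotonicity in each coordinate makes it a single additional component, contained in $\{\sum x_i\le\theta(0)/\sqrt N\}$.

*Step 3: the extra component appears.* In this model, (10) with $\mathcal E$ equal to the whole space gives the exact prior density of $\mathbb E\,\Pi(\cdot|Y)$. Moreover $\langle G(E),G(F)\rangle=|E\cap F|$. Enlarging the misclassified set by volume at most $1/n$ therefore lowers this density by at most a factor $e$.

Fix $\theta''$ and $g_1$ with $\|\theta''\|_{C^1}\le M\sqrt N$ and $c\sqrt N\le g_1\le M\sqrt N$. Varying $g_2$ changes $\theta$ only in $U$. The density thus has a constant value $r_0$ for $-M\sqrt N\le g_2\le-g_1$.

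Put $w=\sqrt N\,n^{-1/d}$, which is at most $g_1$ for large $n$. For $-g_1<g_2\le-g_1+w$, the extra component has volume at most $1/n$, so the density is at least $r_0/e$. Translating the normal density gives
$$\mathbb P(-g_1<g_2\le-g_1+w)\ge(e^{g_1w/2}-1)\,\mathbb P(g_2\le-g_1).$$
Integrating over $\theta''$ and $g_1$, we obtain
$$\mathbb E\,\Pi(\theta(0)\le0\,|\,Y)\le\frac{e}{\exp(cNn^{-1/d})-1}+o(1).$$
This tends to zero by (15). ∎

## 6. Application to quantitative photoacoustic tomography

Let $d=2,3$, and let $D$ be smooth. Let $\mu$ be a known measurable diffusion coefficient, bounded above and away from zero. Let $g\in H^{3/2}(\partial D)$ satisfy $0<g_{\min}\le g\le g_{\max}$. The forward map is $\mathcal G(\gamma)=\gamma u\in L^2(D)$, where
$$-\nabla\cdot(\mu\nabla u)+\gamma u=0\ \text{ in }D,\qquad u=g\ \text{ on }\partial D.$$
For coefficients $\gamma$ with fixed positive upper and lower bounds, [1, Lemmas 5.1 and 5.2, and their proofs] show that $c\le u\le g_{\max}$ and $\|\mathcal G(\gamma)-\mathcal G(\gamma')\|_{L^2}\asymp\|\gamma-\gamma'\|_{L^2}$. This gives Condition 2.

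**Corollary 6.1.** *Let the prior satisfy Condition 1, with $\delta>3$ if $d=2$ and $\delta>9/2$ if $d=3$. Then the conclusion of Theorem 4.1 holds in this problem for every admissible inclusion.*

*Proof.* It remains to check Condition 3. Let $u_0$ and $u$ correspond to $\gamma_0=\gamma_{A_0}$ and $\gamma=\gamma_{A_0\triangle E}$. Then
$$G(E)=f_E+\gamma w_E,\qquad f_E=-(\kappa_2-\kappa_1)\,s\,u_0\,1_E,\qquad w_E=u-u_0.$$
The function $w_E\in H_0^1(D)$ solves $-\nabla\cdot(\mu\nabla w_E)+\gamma w_E=-f_E$. The energy estimate and the embedding $H_0^1\subset L^4$ give
$$\|w_E\|_{L^4}\le C\|f_E\|_{L^{4/3}}\le C|E|^{3/4}.$$
With $\lambda(dx)=(\kappa_2-\kappa_1)^2u_0^2\,dx$, we have $\langle f_E,f_{E'}\rangle=\lambda(E\cap E')$. By Hölder's inequality, each of the other three terms in $\langle G(E),G(E')\rangle$ has absolute value at most $C|E|^{3/4}|E'|^{3/4}$. ∎

The level set theorem of [1] requires prior samples in $H^\beta$ for some $\beta>2+d/2$. For a Matérn field this forces $\delta>2+d$, which lies within the range of Corollary 6.1.

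## 7. Conclusions

A fixed, exactly thresholded Gaussian field recovers the number and the topology of smooth inclusions, and no filtering of the posterior draws is needed. This requires a smoother prior than recovery in volume does. Theorem 3.1 holds for every $\delta>d/2$, whereas Theorem 5.1 shows that even $C^2$ samples need not give the right topology.

The counterexample uses a nonstationary prior and a corner of the domain, so the threshold may be lower for stationary priors or smooth domains. We have not settled the critical value of $\delta$, or the range $\delta\le3$ in the plane. Theorem 4.1 also does not cover several phases, inadmissible interfaces, or smoothing forward maps such as that of electrical impedance tomography.

## Appendix. Proof of Lemma 3.3

(i) Let $u_j$ be the part of the sum at level $j$, and let $a_j$ be its coefficient vector. Bounded overlap of the supports gives
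$$\|u_j\|_{H^\sigma(\mathbb R^d)}\le C_\sigma2^{j(\sigma-\delta)}\|a_j\|_2$$
for integers $\sigma\ge0$, and interpolation gives it for all $\sigma\ge0$. For $j\le l$,
$$|\langle u_j,u_l\rangle_{H^\delta}|\le\|u_j\|_{H^{\delta+1}}\|u_l\|_{H^{\delta-1}}\le C2^{j-l}\|a_j\|_2\|a_l\|_2.$$
Sum over $j,l$ and restrict to $\mathcal X$.

(ii) Fix an integer $q>\delta$. Let $P_Q$ be the $L^2(Q)$ projection onto polynomials of degree below $q$. These projections are uniformly bounded on $L^\infty(Q)$.

Extend $f\in H^\delta(\mathcal X)$ to $\mathbb R^d$ and split it at frequency $1/h_Q$. By the Cauchy–Schwarz inequality, the high-frequency part is bounded by $Ch_Q^\alpha\|f\|_{\mathcal H}$. The derivatives of order $q$ of the low-frequency part are bounded by $Ch_Q^{\alpha-q}\|f\|_{\mathcal H}$. Taylor's theorem then gives
$$\|f-P_Qf\|_{L^\infty(Q)}\le Ch_Q^\alpha\|f\|_{\mathcal H}.$$

Let $\hat Q$ be the parent of $Q$. In the variable $(x-x_Q)/h_Q$, the polynomial $(P_Q-P_{\hat Q})\theta$ therefore has centred Gaussian coefficients of standard deviation at most $Ch_Q^\alpha$. Telescoping over descendants and using the Gaussian maximal inequality, we obtain
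$$\mathbb E\|\theta-P_Q\theta\|_{L^\infty(Q)}\le C\sum_{l\ge1}\sqrt l\,(2^{-l}h_Q)^\alpha\le Ch_Q^\alpha.$$

Choose $R$ so that each of the symmetric convex events $\{\|\theta\|_\infty\le R\}$ and $\{\|\theta-P_Q\theta\|_{L^\infty(Q)}\le Rh_Q^\alpha\}$ has probability at least $1/2$. Intersect them over the at most $2\#\mathcal P$ cubes that contain a member of $\mathcal P$. By the Gaussian correlation inequality, the intersection has probability at least $2^{-2\#\mathcal P-1}$.

On this intersection, round the coefficients of $P_Q\theta$ to $h_Q^\alpha\mathbb Z$, and call the resulting polynomial $p_Q$. For a constant $R'$,
$$\|\theta-p_Q\|_{L^\infty(Q)}\le R'h_Q^\alpha,\qquad\|p_Q-p_{\hat Q}\|_{L^\infty(Q)}\le Ch_Q^\alpha.$$
There are boundedly many choices for the polynomial at the root, and boundedly many for $p_Q$ given $p_{\hat Q}$. The intersection thus splits into $e^{C\#\mathcal P}$ sets of diameter at most $2R'$ in $\|\cdot\|_{\mathcal P}$. One of them has probability at least $e^{-C\#\mathcal P}$. Anderson's inequality gives
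$$\Pi(\|\theta\|_{\mathcal P}\le2R')\ge e^{-C\#\mathcal P}.$$

Finally, let $\mathcal P'$ be obtained by subdividing every cube of $\mathcal P$ exactly $l$ times. Then $\|\cdot\|_{\mathcal P}=2^{-l\alpha}\|\cdot\|_{\mathcal P'}$ and $\#\mathcal P'=2^{ld}\#\mathcal P$. Apply the last bound to $\mathcal P'$, with the least $l\ge0$ such that $2R'2^{-l\alpha}\le\tau$. ∎
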